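# CERTIFYING INFEASIBILITY IN CONSTRAINED RESOURCE ALLOCATION, THE PRICE OF RE-USING SIMULATION POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mixed optimization method of Vázquez-Abad and Fenn (2016) tests a resource level by asking whether the minimum of a simulated convex function lies below a threshold. One good control proves feasibility. We ask what it costs to prove *infeasibility* from function values alone, and how many distinct controls must be simulated. Let $d$ be the dimension, $\sigma$ the sub-Gaussian noise level and $\Delta$ the gap to the threshold, and let the error probability $\alpha$ tend to zero. For every continuous convex function on a convex body, $O(\sigma^2d^2\Delta^{-2}\log(1/\alpha))$ observations suffice, with an absolute constant. The design comes from the ground state of a Schrödinger operator. For Gaussian noise, a nondegenerate interior minimum and small $\Delta$, we show that a procedure restricted to $N$ controls must replace $d^2$ by at least a constant times $d^4/\min\{d,\log 2N\}^2$. For these functions the order $d^2$ is exact but requires exponentially many controls, while a design with $O(d^2)$ controls attains $d^4$.

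## 1 INTRODUCTION

We study here the inner hypothesis test of a mixed stochastic optimization problem. Vázquez-Abad and Fenn (2016) seek the smallest bus fleet $b$ for which some headway $u$ keeps the probability of a long wait below a level $c$. Their general model allows a control $u\in\mathbb R^d$. For each $b$ they test the hypothesis $H_0$ that a satisfactory control exists, and they stop as soon as one is found. Their golden search keeps the simulation state at three controls, and they observe that its main advantage is that it returns to the same points and re-uses their samples.

The main difficulty lies in rejecting $H_0$, because a rejection is a statement about all controls, including those never simulated. Two questions follow. How many observations does a rejection require? And what is lost by concentrating them on a few controls?

For affine functions the theorem of Kiefer and Wolfowitz (1960) gives a design with $O(d^2)$ points whose cost is proportional to $d$. We find that convex functions behave differently. As $\alpha\to0$, in units of $\sigma^2\Delta^{-2}\log(1/\alpha)$, the cost is $O(d^2)$ for every continuous convex function. With Gaussian noise, a nondegenerate interior minimum and small $\Delta$, the best possible cost is as follows.

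| Number $N$ of controls | Cost of rejection |
|---|---|
| unrestricted | $\Theta(d^2)$ |
| any fixed $N$ | $\Omega\big(d^4/\min\{d,\log 2N\}^2\big)$ |
| a sufficiently large multiple of $d^2$, placed using the function | $O(d^4)$ |

The exponent 2 is known, up to logarithms, in the related theory of convex bandits (Bakhtiari, Lattimore, and Szepesvári 2025; Bakhtiari et al. 2026). To our knowledge, the upper bound without logarithmic factors and the dependence on $N$ are new. We compare with earlier work after each proof.

Section 2 gives the model and the test. Section 3 contains the two main theorems, which concern sampling designs. Section 4 turns them into bounds for the mixed problem.

## 2 REJECTING A RESOURCE LEVEL

Let $I\subset\mathbb R^d$ be compact and convex with nonempty interior, for example a box. The problem is to find
$$b^*=\min\{b\in\mathbb N: f(b)\le c\},\qquad f(b)=\min_{u\in I}\mathscr G(u,b),$$
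where $\mathbb N=\{1,2,\dots\}$ and only noisy values of $\mathscr G$ are available.

**Assumptions.**

(A). Each function $\mathscr G(\cdot,b)$ is continuous and convex on $I$.

(B). Each function $\mathscr G(u,\cdot)$ is nonincreasing, and $f(b)\le c$ for some $b$.

(C). There are known constants $\sigma>0$ and $a\ge1$ such that the average $\hat{\mathscr G}_n$ of a run of $n$ observations at $(u,b)$ satisfies, conditionally on the past,
$$\mathbb P\big(|\hat{\mathscr G}_n-\mathscr G(u,b)|\ge t\big)\le a\exp(-nt^2/2\sigma^2),\qquad t>0 .$$

REMARK. Assumption (C) holds for independent $\mathscr N(0,\sigma^2)$ errors, which we use for the lower bounds. It also holds for bounded functions of Markov chains that satisfy a Doeblin condition uniformly in $(u,b)$ (Glynn and Ormoneit 2002). No bound on the curvature of $\mathscr G$ is assumed known.

A procedure is *$\alpha$-valid* if, for every $\mathscr G$ satisfying (A) and (B), it returns a wrong level with probability at most $\alpha$. Throughout, $C$ denotes a positive absolute constant that may change from line to line.

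Fix a level and write $g=\mathscr G(\cdot,b)$. Let $\mathscr H_0$ be the set of continuous convex functions $h$ on $I$ with $\min h\le c$. A *design* $w$ is a probability measure on $I$ with finite support. Put $\|e\|_w^2=\int e^2dw$ and define the *margin*
$$m(w,g)=\inf_{h\in\mathscr H_0}\|g-h\|_w .$$
The margin makes sense for any vector of values on the support of $w$, and it is 1-Lipschitz in $g$ for $\|\cdot\|_w$.

**Lemma 1** Let $w$ have weights $w_1,\dots,w_k$. Run $\lceil nw_i\rceil$ observations at its $i$-th point, and call the vector of averages $\hat g$. Then $\mathbb P(\|\hat g-g\|_w>r)\le\alpha$ for
$$r^2=\frac{4\sigma^2}{n}\big(\log(1/\alpha)+k\log(1+a)\big).$$

*Proof.* Given the past, $Z_i=nw_i(\hat g_i-g_i)^2/2\sigma^2$ satisfies $\mathbb P(Z_i>z)\le a\exp(-z)$, so $\mathbb E\exp(Z_i/2)\le1+a$. Apply Markov's inequality to $\exp(\sum_iZ_i/2)$. □

Thus the test that rejects $H_0$ when $m(w,\hat g)>r$ has level $\alpha$. It rejects with probability at least $1-\alpha$ once $r<m(w,g)/2$. For small $\alpha$ its cost is of order $\sigma^2\log(1/\alpha)/m(w,g)^2$, so our questions are about the largest possible margin.

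## 3 DESIGNS FOR THE HYPOTHESIS TEST

### 3.1 A Ground State Design

**Theorem 1** Let $g$ be continuous and convex on $I$, with $\min g=c+\Delta$ and $\Delta>0$. There is a design $w$ with
$$m(w,g)\ge\frac{\Delta}{10^4\,d}.$$
Its support may be chosen in any prescribed dense subset $U$ of $I$.

We first build a continuous design in a smooth setting. Let $K$ be a bounded open convex set with smooth boundary. Let $g$ be convex and smooth near $\bar K$, with $\min_{\bar K}g=0$. For a positive definite matrix $M$ define
$$\lambda(M)=\min\Big\{\int_K\big(\nabla\psi^TM\nabla\psi+g\psi^2\big)dx:\ \psi\in H^1_0(K),\ \int_K\psi^2dx=1\Big\}.$$
The minimizer is called the ground state. It can be taken positive in $K$, it is smooth on $\bar K$, and by Hopf's lemma its gradient does not vanish on $\partial K$ (Evans 2010, Chapter 6). We write $\nabla^2$ for the Laplacian.

**Lemma 2** After a linear change of coordinates, the ground state for $M=\mathrm{Id}$ satisfies
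$$\nabla^2\psi=(g-\lambda)\psi,\qquad\int_K\nabla\psi\,\nabla\psi^Tdx=\mathrm{Id},\qquad\lambda\le3d. \tag{1}$$

*Proof.* The function $\lambda(M)$ is concave, hence continuous. The one-dimensional Poincaré inequality gives $\lambda(M)\ge\pi^2\|M\|/\operatorname{diam}(K)^2$. Therefore $\lambda(M)-\log\det M$ attains its minimum at some positive definite $M$.

Let $\psi$ be the ground state for this $M$, and put $J=\int\nabla\psi\nabla\psi^Tdx$. Using $\psi$ as a trial function for other matrices shows that $M$ also minimizes $M'\mapsto\operatorname{tr}(M'J)-\log\det M'$. Hence $J=M^{-1}$. The substitution $x=M^{1/2}x'$, with $\psi$ renormalized, gives the first two claims.

Now $\lambda=d+\bar g$, where $\bar g=\int g\psi^2dx$. Contract the density $\psi^2$ by the factor $1-t$ towards a minimizer of $g$. Its square root is an admissible trial function, so convexity gives
$$d+\bar g\le(1-t)^{-2}d+(1-t)\bar g .$$
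Letting $t\downarrow0$ yields $\bar g\le2d$. □

The design is the density $\psi^2$. Until the end of Lemma 5, $\mathbb E$ and $\|\cdot\|$ denote expectation and $L^2$ norm under this density. For $y\in K$ define
$$D=(y-x)\cdot\nabla,\qquad\chi=\tfrac d2\psi-D\psi,\qquad S=S_y=\chi/\psi,\qquad s=s_y=\|S_y\| .$$
Up to a factor 2, $S$ is the score of the design under contraction towards $y$. By (1),
$$\|S_y-S_z\|=|y-z|. \tag{2}$$
Since $\operatorname{div}((y-x)\psi^2)=-2S\psi^2$, integration by parts gives
$$\mathbb E[D\phi]=2\,\mathbb E[S\phi] \tag{3}$$
for Lipschitz $\phi$. This also holds when $\phi$ is $S$ times a Lipschitz function, because $\psi^2S=\psi\chi$ is smooth and vanishes on $\partial K$.

In the next three lemmas $h$ is a convex Lipschitz function on $\bar K$, and $e=h-g$.

**Lemma 3** For every Lipschitz function $\phi\ge0$,
$$\mathbb E[\nabla\phi\cdot\nabla S]\le(h(y)+6d)\,\mathbb E[\phi]+\|e\|\,\big\|(2S+1)\phi-D\phi\big\| . \tag{4}$$

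*Proof.* The field $W=\psi^2\nabla S=\psi\nabla\chi-\chi\nabla\psi$ is smooth on $\bar K$. From (1) and the identity $\nabla^2D\psi=D\nabla^2\psi-2\nabla^2\psi$ we obtain
$$\operatorname{div}W=\psi^2(2g-2\lambda-Dg).$$
On $\partial K$, with outer normal $\nu$, we have $W\cdot\nu=|\nabla\psi|^2(y-x)\cdot\nu\le0$. The divergence theorem gives
$$\mathbb E[\nabla\phi\cdot\nabla S]\le\mathbb E[\phi(Dg-2g+2\lambda)] .$$
Convexity gives $Dh\le h(y)-h$ almost everywhere, so $Dg\le h(y)-g-e-De$. By (3), $\mathbb E[\phi\,De]=\mathbb E[e(2S\phi-D\phi)]$. Now use $g\ge0$, $\lambda\le3d$ and the Cauchy–Schwarz inequality. □

The choice $\phi=1$ will detect a low value of $h$ near the design. To detect a distant one, we take $\phi$ increasing in $S$, which makes the left side of (4) large. Let
$$K_0=\{x\in K:g(x)\le\lambda+1\},$$
which is not empty.

**Lemma 4** Suppose that $s\ge26$, that $R\ge d$, and that $|x-y|\le R$ for all $x\in K_0$.

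(a) If $y\in K_0$, then $s^3\le128\,dR^2$.

(b) If $h(y)\le-6d$, then $\|e\|\ge s^2/(30R^2)$.

*Proof.* **Cutoff.** Put $\xi=(|x-y|-R)_+$ and $\zeta=\min\{1,R/|x-y|\}$. Multiplying the equation in (1) by $\xi^2\psi$ and integrating gives
$$\int|\nabla(\xi\psi)|^2dx+\int(g-\lambda)\xi^2\psi^2dx=\int|\nabla\xi|^2\psi^2dx\le1 .$$
Where $\xi>0$ we have $g-\lambda>1$. Hence $\|\xi\|\le1$. Since $\xi\nabla\psi=\nabla(\xi\psi)-\psi\nabla\xi$, also $\|\xi\nabla\psi/\psi\|\le2$. As $(1-\zeta)|x-y|=\xi$ and $1-\zeta\le\xi/R$, it follows that
$$\|(1-\zeta)S\|\le2+\frac d{2R}\le\frac52 .$$
We also have $\zeta|x-y|\le R$, $|\nabla\zeta|\le1/R$ and $0\le D\zeta\le\zeta$.

**Multiplier.** Define
$$F(v)=\frac\pi2+\arctan\frac vs,\qquad\phi=\zeta^2F(S),\qquad Q=\mathbb E\big[\zeta^2F'(S)|\nabla S|^2\big].$$
Then $0\le\phi\le\pi$. The gradient of $F(S)$ is $sW/(s^2\psi^2+\chi^2)$. It is bounded, because $\chi\ne0$ on $\partial K$ by Hopf's lemma. So $\phi$ is Lipschitz and $Q$ is finite. Since $\mathbb E[1/F'(S)]=2s$, Cauchy–Schwarz gives
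$$\mathbb E[\zeta|\nabla S|]\le\sqrt{2sQ}. \tag{5}$$

Let $t=\|\zeta S\|$, so that $t\ge s-5/2$. Applying (3) to $\zeta^2S$ and using (5),
$$2t^2=\mathbb E[\zeta^2DS]+2\,\mathbb E[\zeta S\,D\zeta]\le R\sqrt{2sQ}+2t .$$
For $s\ge26$ we have $2t(t-1)\ge s^2$. Therefore
$$Q\ge\frac{s^3}{2R^2}. \tag{6}$$

**The two sides of (4).** By (5) and (6),
$$\mathbb E[\nabla\phi\cdot\nabla S]\ge Q-\frac{2\pi}R\sqrt{2sQ}\ge Q\Big(1-\frac{4\pi}s\Big)\ge\frac Q2 .$$
Next, $D\phi=2\zeta F(S)D\zeta+\zeta^2F'(S)DS$, and the first term lies between $0$ and $2\phi$. Using $F'\le1/s$ and then (6),
$$\|(2S+1)\phi-D\phi\|\le2\pi s+\pi+R\sqrt{Q/s}\le\Big(4\pi+\frac{2\pi}{26}+\sqrt2\Big)\frac{QR^2}{s^2}\le\frac{15\,QR^2}{s^2}.$$
Hence (4) implies
$$Q\Big(\frac12-\frac{15R^2}{s^2}\|e\|\Big)\le(h(y)+6d)\,\mathbb E[\phi].$$
Since $Q>0$, part (b) follows. For (a), take $h=g$ and note that $g(y)\le4d$. Then $Q\le20\pi d$, and (6) gives $s^3\le40\pi dR^2\le128\,dR^2$. □

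**Lemma 5** If $h(y)\le-32d$ for some $y\in K$, then $\|e\|\ge1/120$.

*Proof.* Let $R_0=\max\{\operatorname{diam}K_0,1024d\}$. For $z\in K_0$, Lemma 4(a) gives $s_z\le(128\,dR_0^2)^{1/3}$, a bound that is trivial when $s_z<26$. By (2),
$$\operatorname{diam}K_0\le(1024\,dR_0^2)^{1/3}.$$
This forces $R_0=1024d$, and so $s_z\le512d$ on $K_0$.

Now let $s=s_y$. By (2), $|y-z|\le s+512d$ for $z\in K_0$, so $R=s+1536d$ satisfies the hypothesis of Lemma 4. If $s\ge1536d$, then $R\le2s$ and Lemma 4(b) gives the claim. Otherwise take $\phi=1$ in (4) to get
$$26d\le(2s+1)\|e\|\le3073d\,\|e\| ,$$
which also gives the claim. □

*Proof of Theorem 1.* Normalize the values so that $\min g=0$ and $c=-40d$. Fix $z\in U$ in the interior of $I$, and choose $t\in(0,1)$ with
$$t(g(z)+2)-40d(1-t)\le-32d .$$
The compact set $I_t=tz+(1-t)I$ lies in the interior of $I$. Choose a smooth open convex set $K\supset I_t$ and a polytope $\Pi$ with vertices in $U$ such that $\bar K\subset\operatorname{int}\Pi$.

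By mollification there is a smooth convex $\tilde g$ with $g\le\tilde g\le g+10^{-4}$ on $\bar K$. Let $p$ be the ground state design of $\tilde g-\min_{\bar K}\tilde g$, in the original coordinates. Let $p'$ be the image of $p$ under a measurable map into a finite subset of $U\cap K$ that moves each point by at most $\varepsilon$. The design $w$ puts mass $1/4$ at $z$, mass $1/4$ uniformly on the vertices of $\Pi$, and mass $1/2$ according to $p'$.

Let $h\in\mathscr H_0$. We may assume $\|h-g\|_w\le1$. Then $|h(z)-g(z)|\le2$, so by convexity $h(y)\le-32d$ at some $y\in I_t$. Subtracting $\min_{\bar K}\tilde g\ge0$ from both functions and applying Lemma 5 gives $\|h-\tilde g\|_{L^2(p)}\ge1/120$.

The values of $h$ at $z$ and at the vertices of $\Pi$ are bounded independently of $h$ and $\varepsilon$. By convexity, so is its Lipschitz constant on $\bar K$. For one sufficiently small $\varepsilon$ we therefore have $\|h-g\|_{p'}\ge1/125$ for all such $h$. Thus $m(w,g)\ge1/177$, while $\Delta=40d$. □

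Inequalities of this type go back to the exploratory distributions of Bubeck and Eldan (2016). Lattimore (2020) proved one for bounded functions in which $d^4$ times a logarithm plays the role of our $d^2$. Bakhtiari et al. (2026) have since obtained bandit regret $d^{3/2}\sqrt n$ up to logarithms, which is the rate that $d^2$ gives in Lattimore's reduction. Theorem 1 adds an absolute constant, with no dependence on the range of $g$, its Lipschitz constant or the shape of $I$.

The determinant in Lemma 2 is modeled on Kiefer and Wolfowitz (1960). Squared ground states are familiar as densities of least Fisher information (Bickel 1981). The multiplier and the cutoff in Lemma 4 adapt methods of Morawetz (1968) and Agmon (1982).

### 3.2 Designs with Few Points

Call a continuous convex function $g$ *regular* if it attains its minimum at an interior point $u_0$, is $C^2$ near $u_0$, and has a positive definite Hessian there.

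**Theorem 2** Let $g$ be regular and let $c=\min g-\Delta$. There is $\Delta_0>0$, depending on $g$ and its domain, such that the following hold for $0<\Delta<\Delta_0$.

(a) For $1\le N\le\infty$ and every probability measure $w$ on $I$ with at most $N$ support points, some $h\in\mathscr H_0$ satisfies
$$\|g-h\|_w\le C\Delta\,\frac{\min\{d,\log2N\}}{d^2}. \tag{7}$$
Moreover $|h-g|\le18d\Delta$, and $h=g$ outside a neighborhood of $u_0$ that does not depend on $w$ and shrinks to $u_0$ as $\Delta\to0$.

(b) Some design with at most $Cd^2$ points has margin at least $\Delta/(400d^2)$.

*Proof.* Let $H$ be the Hessian at $u_0$. Substitute $u=u_0+\sqrt{2\Delta}\,H^{-1/2}x$ and replace $g$ by $(g-\min g)/\Delta$, so that $c=-1$. As $\Delta\to0$, the ball $\mathscr B=\{|x|\le16\sqrt d\}$ eventually lies in the interior of the domain, and $g\to|x|^2$ in $C^2(\mathscr B)$. Let $T_x$ be the tangent affine function of $g$ at $x$. For small $\Delta$ and all $x,z\in\mathscr B$,
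$$g(z)-T_x(z)\ge\tfrac12|z-x|^2,\qquad T_x(z)\le1+2\langle x,z\rangle-|x|^2 . \tag{8}$$

**Part (a).** We hide a low value at a point $y$ with $|y|=\sqrt d$, to be chosen later. Put
$$P(x)=(1+T_x(y))_+,\qquad Y_x=\langle y,x\rangle/|x|,\qquad Y_0=0 .$$
By (8), $P(x)\le(2+d-|x-y|^2)_+$. Consequently
$$P\le3d,\qquad P(x)\le2+Y_x^2,\qquad P(x)=0\ \text{ for }|x|\ge3\sqrt d .$$

Let $X=\mathscr B\cap\operatorname{supp}w$. Let $\theta\in[0,\sqrt d]$ be the least number such that $|\langle y,z-x\rangle|\le\theta|z-x|$ for all $x,z\in X$. For $x$ in
$$X'=\{x\in X:P(x)>0,\ \langle x,y\rangle\le d/2\},$$
define the tilted tangent
$$L_x(z)=T_x(z)-\frac{2P(x)}d\langle y,z-x\rangle-\frac{2\theta^2P(x)^2}{d^2}.$$
On $\mathscr B$, let $h$ be the supremum of the affine functions $T_x-P(x)$ for $x\in\mathscr B$, and $L_x$ for $x\in X'$. Each of them is at most $-1$ at $y$, so $h(y)\le-1$.

For $x\in X'$, (8) gives
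$$g(z)-L_x(z)\ge\tfrac12\big(|z-x|-2\theta P(x)/d\big)^2\ge0\qquad(z\in X),$$
$$g(z)-L_x(z)\ge\tfrac12|z-x|^2-6\sqrt d\,|z-x|\qquad(z\in\mathscr B).$$
The last expression is at least $-18d$, and it is nonnegative when $|z|\ge15\sqrt d$. Hence
$$g-P\le h\le g+18d\ \text{ on }\mathscr B,\qquad h\le g\ \text{ on }X,$$
and $h=g$ near the boundary of $\mathscr B$. Extend $h$ by $g$ outside $\mathscr B$. Convexity is a local property, so $h\in\mathscr H_0$. The last sentence of (a) follows.

For $x\in X'$ we have $g(x)-h(x)\le2\theta^2P(x)^2/d^2$. If $x\in X\setminus X'$ and $P(x)>0$, then $Y_x\ge\sqrt d/6$, so
$$g(x)-h(x)\le P(x)\le(2+Y_x^2)(36Y_x^2/d)^2 .$$
In all cases,
$$0\le g(x)-h(x)\le1296\,\frac{(1+\theta^2)(2+Y_x^2)^3}{d^2},\qquad x\in X. \tag{9}$$

Now draw $y$ uniformly from the sphere of radius $\sqrt d$. For a unit vector $v$, the variable $\langle y,v\rangle$ is symmetric and its even moments are at most those of a standard normal. By Markov's inequality, $\int(2+Y_x^2)^6\,dw(x)\le C$ with probability at least $1/2$. For finite $N$, a union bound over pairs of points gives
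$$\mathbb P(\theta^2>4\log N+4)\le\exp(-2)<\tfrac12 .$$
Some $y$ therefore satisfies both the integral bound and $\theta^2\le\min\{d,4\log N+4\}$. For this $y$, (9) yields (7).

**Part (b).** Let $v$ be uniform on $\{-1,1\}^d$ and let $\omega$ be a unit vector. The Paley–Zygmund inequality and symmetry give $\mathbb P(\langle v,\omega\rangle\ge1/\sqrt2)\ge1/24$. Half-spaces have VC dimension $d+1$. Hence there is a list of at most $Cd$ sign vectors in which every half-space has frequency within $1/48$ of its probability (Talagrand 1994).

Use the vectors $x=v/(2\sqrt d)$ from this list as centers. Then $|x|=1/2$, and for every unit vector $\omega$ a fraction at least $1/48$ of the centers satisfies
$$2\langle x,\omega\rangle\ge\frac1{2\sqrt d}. \tag{10}$$
Put $\delta=1/(4d)$ and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. Let $w_x$ give mass $1/3$ to $x$ and mass $1/(3d)$ to each point $x\pm\delta\mathbf e_k$. The design $w$ is the average of the $w_x$.

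Let $h$ be convex with $h(y)\le-1$, where $y=|y|\omega$, and put $e=h-|\cdot|^2$. Suppose that a center $x$ satisfies (10) and that $\|e\|_{w_x}\le1/(48d^2)$. Write a subgradient of $h$ at $x$ as $2x+\rho$. The subgradient inequalities at $x\pm\delta\mathbf e_k$ give
$$|\rho_k|\le\delta+\frac{|e(x+\delta\mathbf e_k)|+|e(x-\delta\mathbf e_k)|+|e(x)|}\delta .$$
Therefore
$$|\rho|\le\sqrt d\Big(\delta+\frac{3\|e\|_{w_x}}\delta\Big)\le\frac1{2\sqrt d}.$$
Also $|e(x)|<0.04$. It follows that
$$h(y)\ge h(x)-2|x|^2-|\rho||x|+|y|\big(2\langle x,\omega\rangle-|\rho|\big)\ge0.21-0.5-0.25>-1,$$
a contradiction.

So $\|e\|_{w_x}>1/(48d^2)$ at every center satisfying (10), and $\|e\|_w\ge48^{-3/2}d^{-2}$. Since $48^{3/2}<333$ and $g\to|x|^2$ uniformly on $\mathscr B$, the claim follows for small $\Delta$. □

Hiding a minimizer below a quadratic is an idea of Bakhtiari, Lattimore, and Szepesvári (2025). It was used without logarithmic loss for high-probability regret in "On the Hidden Geometry" (2027), and the case $N=\infty$ of (7) is essentially their construction. The new step is the tilt that depends on the design. The differences between $N$ points are all nearly orthogonal to $y$, so the tangents can be turned away from $y$ with almost no change in the simulated values. Part (b) uses finite differences to control subgradients, as in Lee, Sidford, and Vempala (2018).

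## 4 MIXED OPTIMIZATION AT HIGH CONFIDENCE

The design of Theorem 1 depends on the unknown function. Following the principle of Chernoff (1959), we estimate a good design and then test with fresh observations. Kaufmann, Koolen, and Garivier (2018) treat the corresponding threshold test for finitely many unrelated means.

Fix a dense sequence $u_1,u_2,\dots$ in $I$. At stage $j$ put $n=2^j$ and
$$r_j^2=\frac{4\sigma^2}n\big(\log(2^{j+1}/\alpha)+j\log(1+a)\big).$$
The stages $j=1,2,\dots$ are performed as follows.

1. For all $i,b\le j$, estimate $\mathscr G(u_i,b)$ with $\lceil n/j^2\rceil$ observations. Call these pilot estimates $\tilde{\mathscr G}$.
2. Let $\hat b\le j$ be the least level with $\min_{i\le j}\tilde{\mathscr G}(u_i,\hat b)\le c$, and let $\hat u$ attain this minimum. If there is no such level, go to the next stage.
3. If $\hat b>1$, choose $w$ to maximize $m(w,\tilde{\mathscr G}(\cdot,\hat b-1))$ among the designs on $u_1,\dots,u_j$ whose weights are multiples of $1/n$. Sample level $\hat b-1$ as in Lemma 1 to obtain $\hat g$.
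4. Take a new average $\hat{\mathscr G}$ of $n$ observations at $(\hat u,\hat b)$. Stop and return $\hat b$ if $\hat{\mathscr G}+r_j\le c$ and either $\hat b=1$ or $m(w,\hat g)>r_j$.

Let $\tau$ be the total number of observations, and write $\ell=\log(1/\alpha)$.

**Theorem 3** Under (A)–(C) this procedure is $\alpha$-valid. Suppose that $\Delta_+=c-f(b^*)>0$, and put $\Delta=f(b^*-1)-c$, with $\Delta=\infty$ if $b^*=1$. Then
$$\limsup_{\alpha\to0}\frac{\mathbb E\tau}\ell\le C\sigma^2\Big(\frac1{\Delta_+^2}+\frac{d^2}{\Delta^2}\Big).$$

*Proof.* By Lemma 1 and a union bound, with probability at least $1-\alpha$ the estimates in steps 3 and 4 have errors at most $r_j$ at every stage $j$, the former measured in $\|\cdot\|_w$. On this event a returned level is feasible, and its predecessor, if any, is not. By (B) it equals $b^*$.

Put $\mu=\min\{\Delta_+,\Delta/(2\cdot10^4d)\}$. There is $j_0\ge b^*$, independent of $\alpha$, such that three statements hold for $j\ge j_0$.

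- Some $i\le j$ has $\mathscr G(u_i,b^*)\le c-0.9\mu$, by density.
- If $b^*>1$, some design allowed in step 3 has margin at least $\mu$ at level $b^*-1$. Indeed, for large $j$ an allowed design dominates one quarter of the design of Theorem 1.
- With conditional probability at least $3/4$, all pilot errors and the errors in steps 3 and 4 are at most $\mu/10$. This follows from (C) and Lemma 1.

On the last event, $\hat b=b^*$ and $\hat{\mathscr G}\le c-0.6\mu$. If $b^*>1$, then also $m(w,\hat g)\ge0.7\mu$. So the procedure stops if $r_j\le\mu/2$.

The sequence $r_j$ decreases. Let $j_\alpha$ be the first $j\ge j_0$ with $r_j\le\mu/2$. Then $2^{j_\alpha}\le(32+o(1))\sigma^2\ell/\mu^2$. Stage $j$ uses at most $5\cdot2^j$ observations, and stage $j_\alpha+k$ is reached with probability at most $4^{-k}$. Summing gives $\mathbb E\tau\le15\cdot2^{j_\alpha}$. □

The lower bound allows the controls to be chosen adaptively and at random.

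**Theorem 4** Assume (A), (B) and independent $\mathscr N(0,\sigma^2)$ errors. Suppose that $g=\mathscr G(\cdot,b_0)$ is regular with minimizer $u_0$, and that $\mathscr G(u_0,\cdot)$ is strictly decreasing. Let $c=f(b_0)-\Delta$, where $\Delta>0$ is sufficiently small depending on $\mathscr G$. Then $b^*=b_0+1$, and the following hold.

(a) Fix $1\le N\le\infty$ and any family of $\alpha$-valid procedures. Consider the event that level $b_0$ is simulated at no more than $N$ distinct controls and that
$$\tau\le\frac{\sigma^2\ell}{C\Delta^2}\cdot\frac{d^4}{\min\{d,\log2N\}^2}.$$
Its probability under $\mathscr G$ tends to zero as $\alpha\to0$.

(b) For small $\alpha$ there is an $\alpha$-valid procedure, tuned to $\mathscr G$, which with probability at least $1-\alpha$ under $\mathscr G$ uses at most $Cd^2$ controls and at most $C\sigma^2d^4\ell/\Delta^2$ observations.

*Proof.* For small $\Delta$ we have $\mathscr G(u_0,b_0+1)\le c-\Delta$, so $b^*=b_0+1$.

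**Part (a).** Replace $g$ by any function $h$ supplied by Theorem 2(a), leaving the other levels unchanged. The change is small and confined near $u_0$, where adjacent levels are strictly separated. The new model therefore satisfies (A) and (B), and $b_0+1$ is a wrong answer for it.

Let $m_0$ be twice the right side of (7). The probability measures on $I$ with at most $N$ support points form a weakly compact set, and $w\mapsto\|g-h\|_w$ is continuous. Hence there are finitely many alternatives $h_1,\dots,h_q$, independent of $\alpha$, such that each of these measures satisfies $\|g-h_k\|_w<m_0$ for some $k$.

Summing over the observations at level $b_0$, with controls $u(t)$ and errors $\varepsilon_t$, put
$$V_k=\sigma^{-2}\sum_t(g-h_k)(u(t))^2,\qquad Z_k=\sigma^{-2}\sum_t(g-h_k)(u(t))\,\varepsilon_t .$$
If at most $N$ controls are used at this level and $\tau\le\sigma^2\ell/(2m_0^2)$, then $V_k\le\ell/2$ for some $k$.

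Let $E_k$ be the event that the procedure stops, returns $b_0+1$ and has $V_k\le\ell/2$. The process $\exp(Z_k-V_k/2)$ is a nonnegative martingale with mean one. Thus $Z_k-V_k/2>\ell/4$ at the stopping time has probability at most $\alpha^{1/4}$. On the rest of $E_k$, the log-likelihood ratio of $\mathscr G$ against the alternative is
$$Z_k+V_k/2\le3\ell/4 .$$
The alternative gives $E_k$ probability at most $\alpha$, so this part has probability at most $\alpha^{-3/4}\alpha$ under $\mathscr G$. The event in (a) therefore has probability at most $\alpha+2q\alpha^{1/4}$, which tends to zero.

**Part (b).** Apply Lemma 1 to the design of Theorem 2(b) at level $b_0$, and to the single point $u_0$ at level $b_0+1$. Use error probability $\alpha/3$ for each, with budgets that give $r\le\Delta/(1000d^2)$. Return $b_0+1$ if both checks of step 4 pass. Otherwise run the procedure of Theorem 3 with error probability $\alpha/3$. The result is $\alpha$-valid, and under $\mathscr G$ both checks pass with probability at least $1-\alpha$. □

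In the setting of Theorem 4 we have $\Delta_+\ge\Delta$. Taking $N=\infty$ shows that the procedure of Theorem 3 is asymptotically optimal up to an absolute constant on every such model. Any procedure that comes within a factor $\kappa$ of this cost with a fixed number $N$ of controls must have $\log2N\ge d/\sqrt{C\kappa}$. If $N$ is polynomial in $d$ and large enough for part (b), the cost is $d^4$ up to a factor $\log^2d$.

## 5 CONCLUDING REMARKS

In this paper we bound the simulation effort needed to rule out a resource level from function values. For a regular constraint close to the threshold, keeping only polynomially many controls has a definite price. It raises the dimension factor from $d^2$ to at least $d^4$, up to logarithms.

The bounds of Section 4 are asymptotic in $\alpha$. We have not controlled their lower-order terms or the cost of computing a design, and the constants are not meant for practical use. The design with few points uses the minimizer and Hessian of the constraint, and we have not shown how to learn it within the same number of points. It remains to determine the exact margin for intermediate $N$, and whether polynomially many points attain $d^4$ for convex functions that are not regular.

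## REFERENCES

Agmon, S. 1982. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton, New Jersey: Princeton University Press.

Bakhtiari, A., K. Jamieson, T. Lattimore, and L. Ratliff. 2026. "Adversarial Bandit Convex Optimization with $d^{3/2}\sqrt n$ Regret". arXiv:2611.33531.

Bakhtiari, A., T. Lattimore, and C. Szepesvári. 2025. "Thompson Sampling for Bandit Convex Optimisation". In *Proceedings of the Conference on Learning Theory*.

Bickel, P. J. 1981. "Minimax Estimation of the Mean of a Normal Distribution when the Parameter Space is Restricted". *Annals of Statistics* 9:1301–1309.

Bubeck, S., and R. Eldan. 2016. "Multi-scale Exploration of Convex Functions and Bandit Convex Optimization". In *Proceedings of the Conference on Learning Theory*. arXiv:1507.06580.

Chernoff, H. 1959. "Sequential Design of Experiments". *Annals of Mathematical Statistics* 30:755–770.

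Evans, L. C. 2010. *Partial Differential Equations*. 2nd ed. Providence, Rhode Island: American Mathematical Society.

Glynn, P. W., and D. Ormoneit. 2002. "Hoeffding's Inequality for Uniformly Ergodic Markov Chains". *Statistics and Probability Letters* 56:143–146.

Kaufmann, E., W. M. Koolen, and A. Garivier. 2018. "Sequential Test for the Lowest Mean: From Thompson to Murphy Sampling". In *Advances in Neural Information Processing Systems* 31.

Kiefer, J., and J. Wolfowitz. 1960. "The Equivalence of Two Extremum Problems". *Canadian Journal of Mathematics* 12:363–366.

Lattimore, T. 2020. "Improved Regret for Zeroth-Order Adversarial Bandit Convex Optimisation". arXiv:2006.00475.

Lee, Y. T., A. Sidford, and S. S. Vempala. 2018. "Efficient Convex Optimization with Membership Oracles". In *Proceedings of the Conference on Learning Theory*.

Morawetz, C. S. 1968. "Time Decay for the Nonlinear Klein–Gordon Equation". *Proceedings of the Royal Society A* 306:291–296.

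"On the Hidden Geometry and Minimax Regret in Stochastic Bandit Convex Optimization". 2027. arXiv:2612.50388.

Talagrand, M. 1994. "Sharper Bounds for Gaussian and Empirical Processes". *Annals of Probability* 22:28–76.

Vázquez-Abad, F. J., and L. Fenn. 2016. "Mixed Optimization for Constrained Resource Allocation, an Application to a Local Bus Service". In *Proceedings of the 2016 Winter Simulation Conference*. Piscataway, New Jersey: Institute of Electrical and Electronics Engineers, Inc.
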